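# Removing the Error Floor of Masked Bellman Updates at the Exact Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Bellman updates transfer a policy to an environment with blocked transitions by disabling skills in the source model. Feng et al. (2026) bound the resulting loss by a vanishing term plus a floor of order $\epsilon H^3$, where $H=1/(1-\gamma)$ and $\epsilon=1-p_{\min}$ bounds the probability that a skill misses its most likely outcome. We determine exactly what masking can achieve. Let $\kappa=\gamma\epsilon/(1-\gamma+\gamma\epsilon)\le\min\{1,\epsilon H\}$. For the original algorithm, we find the worst-case loss at every iteration to within a factor $2-\gamma$; its floor is of order $\kappa H$. We then remove the floor by refining the mask. After $J\ge0$ refinements, each supplying one number per skill, our algorithm's loss bound converges to $\kappa H(\kappa/2)^J$. Each refinement therefore at least halves the bound, for every discount factor and arbitrarily stochastic skills. This value is the exact minimax loss, constant included, among all randomized methods that use $J$ rounds of locally computed masks of fixed precision.

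## 1 Introduction

A policy learned in one environment may fail in another because a door has closed or an obstacle has appeared. Masked Skill Token Training (MSTT; Feng et al., 2026) summarizes such a change by one feasibility bit per skill and performs its Bellman updates with the source dynamics. Its main theorem bounds the loss of the greedy policy after $K$ updates by

$$2\gamma^KH^2+\big[2\gamma(1+\gamma)(1-\gamma^K)H^3+\gamma H\big]\epsilon. \tag{1}$$

The second term does not vanish with $K$. Since values lie in $[0,H]$, the limiting bound is informative only when $\epsilon=O(H^{-2})$. We therefore ask: *how much of this loss is unavoidable, and how quickly can further masks remove it?*

Our answer uses the fact that blocking only removes probability. The source kernel dominates the target kernel, so one measurement of the target yields a valid lower bound on the target backup of every value function. Measuring at the midpoint of an interval known to contain the optimal value gives a bisection method for MDPs.

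Our contributions are:

- **A sharp analysis of MSTT.** With the same algorithm and assumptions, we reduce the floor from $O(\epsilon H^3)$ to $O(\min\{\epsilon H^2,H\})$. The bound is tight within a factor $2-\gamma$ for every $K$ (Theorem 1).
- **Mask refinement.** A modified update attains the floor $\kappa H$ from the binary mask alone, and each further mask multiplies it by $\kappa/2<1/2$. Near-deterministic skills are no longer needed (Theorem 2).
- **Exact optimality.** No method with as many rounds of local masks has a smaller worst-case loss (Theorem 3).

**Table 1:** Loss bounds as $K\to\infty$. The example has $\gamma=0.99$ and $p_{\min}=0.999$, so values lie in $[0,100]$. The last three rows are exactly minimax.

| Method | Information about the target | Bound | Example |
|---|---|---|---|
| MSTT, Eq. (1) | binary mask | $[2\gamma(1+\gamma)H^3+\gamma H]\epsilon$ | 3940 |
| MSTT, via Lobel & Parr (2024) | binary mask | $2\kappa H$ | 18.0 |
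| MSTT, Theorem 1 | binary mask | $(2-\gamma)\kappa H$ | 9.10 |
| Theorem 2, $J=0$ | binary mask | $\kappa H$ | 9.01 |
| Corollary 1 | binary mask and one reward-independent mask | $\kappa H/2$ | 4.50 |
| Theorem 2 | binary mask and $J$ refinements | $\kappa H(\kappa/2)^J$ | 0.018 for $J=2$ |

## 2 Related Works

**Masking and Model Error.** The blocked MDP and the masked operator are due to Feng et al. (2026). Reboul et al. (2026) study the regret of learning an unknown action mask. There the mask describes the environment exactly, whereas here it is a lossy summary. Lobel & Parr (2024) prove a tight version of the simulation lemma of Kearns & Singh (2002): kernels within total variation distance $\epsilon$ give any fixed policy values that differ by at most $\kappa H$. Applying it twice already improves the limit of (1) to $2\kappa H$. Theorem 1 lowers the factor $2$ to $2-\gamma$ and treats finite $K$. Theorem 2 goes below this scale.

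**Planning with Few Queries to the True Dynamics.** Operator Splitting Value Iteration (Rakhsha et al., 2022) alternates one true backup with planning in a corrected model, and we adopt this structure. With the masked model, its guaranteed contraction factor is of order $\epsilon H$, which requires $\epsilon=O(1/H)$. Rakhsha et al. (2024) correct the kernel itself, also under an accuracy condition. Implicit-Euler Value Iteration (2026) converges for any model error, with a query count polylogarithmic in $H$ when the error is $O(H^{-1}\log H)$. These works treat general model error. For blocking, we obtain a factor below $1/2$ with no accuracy condition.

**Monotone Updates and Round Lower Bounds.** Recentering backups at an anchor, and accepting only improvements of an underestimate, come from variance-reduced value iteration (Sidford et al., 2018). Jin et al. (2024) add truncation to control sampling variance. Our new ingredients are the midpoint anchor and a one-sided correction computed under the source kernel. Shihab (2026) bounds the rounds of distributed dynamic programming through graph distance, whereas our planner hears from every state in every round. Our lower bound combines the layering of pointer chasing (Nisan & Wigderson, 1993) with the blowing-up phenomenon (Ahlswede et al., 1976).

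## 3 Blocked MDPs with Binary Masks

**Source and Target.** We use the setting of Feng et al. (2026). The source is a known finite MDP $(\mathcal S,\mathcal A,r,p,\gamma)$ with $r:\mathcal S\to[0,1]$, $\gamma\in(0,1)$ and $A=|\mathcal A|$ skills. A binary matrix $B=(b(s,s'))$ defines the target. A transition with $b(s,s')=0$ is redirected to an absorbing sink with reward zero. For $V:\mathcal S\to\mathbb R$, write

$$PV(s,a)=\sum_{s'}p(s'|s,a)V(s'),\qquad P_BV(s,a)=\sum_{s'}b(s,s')p(s'|s,a)V(s').$$

The symbols $V^\pi$ and $V^\star$ always denote target values. The loss of a policy is $\mathcal E(\pi)=\|V^\star-V^\pi\|_\infty$.

**Feasibility Mask.** Fix a most likely successor $s_d=s_d(s,a)$ of each pair, with probability $p_d=p_d(s,a)$. Set

$$q=p_{\min}=\min_{s,a}p_d(s,a),\qquad \epsilon=1-q,\qquad \kappa=\frac{\gamma\epsilon}{1-\gamma q}.$$

The binary mask is $m(s,a)=b(s,s_d(s,a))$. This is the mask for which (1) is proved, up to the treatment of ties: Feng et al. disable a skill if any most likely successor is blocked. Theorem 1 holds under either convention.

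**Masked Bellman Updates.** MSTT iterates $Q^{k+1}=r+\gamma\,m\,PV^k$. Here $V^k(s)$ is the maximum of $Q^k(s,\cdot)$ over enabled skills, or $r(s)$ if there are none. The policy $\pi_m^K$ maximizes $Q^K$ over enabled skills and acts randomly if there are none.

**Theorem 1.** *Let $K\ge1$, let $Q^0$ take values in $[0,H]$, and put*

$$D_K=\frac{\gamma\epsilon+q\gamma^K}{1-\gamma q}\,H .$$

*Then*

$$\mathcal E(\pi_m^K)\le\min\big\{(1+q(1-\gamma))D_K,\ \gamma H\big\}. \tag{2}$$

*For all $\gamma$, $q$ and $K$, there are two-skill instances and initializations whose loss is arbitrarily close to $\min\{D_K,\gamma H\}$.*

In particular, the loss is at most $(2-\gamma)(\gamma^KH^2+\kappa H)$, which improves both terms of (1). All proofs are in Appendix A.

## 4 Mask Refinement

### 4.1 Fractional Masks

For an *anchor* $Z:\mathcal S\to[0,H]$, define

$$\mu_Z(s,a)=\frac{P_BZ(s,a)}{PZ(s,a)}\in[0,1],\qquad 0/0:=0.$$

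This is the skill's success probability, with outcomes weighted by $Z$. Like $m(s,a)$, it is computed from the single row $b(s,\cdot)$. We allow any approximation $\mu$ with $\mu_Z-\delta\le\mu\le\mu_Z$. Rounding down to $L$ bits gives $\delta=2^{-L}$.

The refined operator is

$$\mathcal RV(s,a)=r(s)+\gamma\Big[\mu(s,a)PZ(s,a)+m(s,a)\,p_d\,(V-Z)(s_d)-\sum_{s'\ne s_d}p(s'|s,a)\,(Z-V)_+(s')\Big], \tag{3}$$

where $x_+=\max\{x,0\}$. The first term in brackets is a masked backup of the anchor. The second corrects it at the one successor whose status is known. At the other successors, the third term charges for any shortfall below the anchor and gives no credit for an excess. Once the masks are given, (3) uses only source transitions.

### 4.2 Algorithm and Guarantee

For $K\ge1$, set

$$\rho=\frac\kappa2+\Big(1-\frac\kappa2\Big)\gamma^K,\qquad w_0=H\big[\kappa+(1-\kappa)(\gamma q)^K\big],\qquad w_j=\rho w_{j-1}+\delta H^2.$$

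---
**Algorithm 1** Masked Value Iteration with Refinement

1. Initialize $V\leftarrow0$ and any deterministic policy $\pi$.
2. For rounds $j=0,\dots,J$:
   - If $j=0$, set $Z\leftarrow0$ and $\mu\leftarrow0$. Otherwise set $Z\leftarrow\min\{V+w_{j-1}/2,\,H\}$ and obtain its mask $\mu$.
   - Repeat $K$ times: compute $Q=\mathcal RV$. At every $s$ with $\max_aQ(s,a)>V(s)$, replace $V(s)$ by this maximum and $\pi(s)$ by a maximizer.
3. Return $\pi$.
---

**Theorem 2.** *For every source MDP, every $B$, and all $K\ge1$ and $J\ge0$, Algorithm 1 returns a policy with*

$$\mathcal E(\pi)\le H\big[\kappa+(1-\kappa)(\gamma q)^K\big]\Big[\frac\kappa2+\Big(1-\frac\kappa2\Big)\gamma^K\Big]^J+J\delta H^2. \tag{4}$$

With $J=0$, only the binary mask is used. The loss is then at most $\gamma^KH+\kappa H$, which saves a factor of order $H$ in each term of (1).

With $K=\lceil H\ln2\rceil$, we have $\rho\le3/4$ for all $\gamma$ and $p_{\min}$. Hence $\lceil\log_{4/3}(1/\eta)\rceil$ exact refinements give loss at most $\eta H$, regardless of the horizon, the stochasticity or the size of the MDP.

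## 5 Optimality

A lower bound must restrict how masks are computed. Otherwise one could solve the target and enable only its optimal skills. We retain the defining property of the MSTT mask: its entries at a state are computed from the obstacles at that state.

**Local Planners.** A *$(J,L)$-planner* knows the source MDP and $m$. In each of $J$ rounds, it chooses for every state $s$ an arbitrary function $f_s:\{0,1\}^{\mathcal S}\to\{0,1\}^{LA}$ and then receives all the answers $f_s(b(s,\cdot))$. Its choices may depend on all earlier answers and on random bits, and its computation is unlimited. It outputs a policy, which may be randomized and history dependent. MSTT is a planner with $J=0$, and Algorithm 1 with $L$-bit masks is a $(J,L)$-planner.

**Theorem 3.** *Fix $\gamma,q,\eta\in(0,1)$ and integers $J\ge0$, $L\ge1$, $A\ge2$. There are a source MDP with $A$ skills and $p_{\min}=q$, and a distribution over $B$, such that every $(J,L)$-planner has*

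$$\mathcal E(\pi)\ge\Big(1-\frac1A\Big)\kappa H\Big(\frac\kappa2\Big)^J-\eta$$

*with probability at least $1-\eta$. The factor $1-1/A$ can be omitted if the output policy is deterministic and stationary.*

Define the *minimax loss* by taking the supremum of the expected loss over all finite instances with the given $\gamma$ and $p_{\min}$, and then the infimum over $L$ and all $(J,L)$-planners.

**Corollary 1.** *For every $J\ge0$, the minimax loss equals $\kappa H(\kappa/2)^J$. If $J\ge1$ and the first round must be chosen without knowing the reward, it equals $H(\kappa/2)^J$.*

In particular, the best local mask computed once for all rewards has loss exactly $\kappa H/2$. It is obtained by reporting each skill's success probability along with $m$.

## 6 Conclusion and Future Work

The binary feasibility mask costs exactly $\kappa H$ in the worst case, and MSTT is within a factor $2-\gamma$ of this limit. Each refinement multiplies the optimal loss by exactly $\kappa/2$.

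As in the original theorem, the source kernel is known. Refinement also needs further access to $B$, which a single demonstration does not provide, and further source backups after each round. The lower bound uses state spaces that are large compared with the mask precision. Estimating fractional masks from demonstrations and treating nonterminal failures are natural next steps.

## Appendix A. Theoretical Analysis

### A.1 Notations and Basic Facts

Inequalities between functions are pointwise, and $\operatorname{avg}_Y$ is the average over a finite set $Y$. Every policy satisfies $r\le V^\pi\le r+\gamma H\le H$. We also have $0\le\kappa<1$ and

$$\gamma(q\kappa+\epsilon)=\kappa. \tag{5}$$

Iterating the monotone, contractive Bellman operators of the target gives two comparison principles:

- If $U(s)\ge r(s)+\gamma P_BU(s,a)$ for all $s,a$, then $U\ge V^\star$.
- If $U(s)\le r(s)+\gamma P_BU(s,\pi(s))$ for all $s$, then $U\le V^\pi$.

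We use the bounded differences inequality (McDiarmid, 1989). Suppose that changing one coordinate changes $f:\{0,1\}^n\to\mathbb R$ by at most $1$. Under the uniform distribution, for $t\ge0$, each of the events $f-\mathbb Ef\ge t$ and $f-\mathbb Ef\le-t$ has probability at most $e^{-2t^2/n}$.

### A.2 The Original Algorithm

We use only two properties of $m$, both valid under either tie convention. An enabled skill is blocked with probability at most $\epsilon$. A disabled skill succeeds with probability at most $\epsilon$.

For $k\ge1$, disabled skills have $Q^k=r$ and enabled skills have $Q^k\ge r$. Thus $V^k=\widehat TV^{k-1}$, where

$$\widehat TV(s)=\max_a\{r(s)+\gamma m(s,a)PV(s,a)\}.$$

This is a $\gamma$-contraction of $[0,H]^{\mathcal S}$ into itself. Writing $\widehat V$ for its fixed point, we have

$$\|V^K-\widehat V\|_\infty\le\gamma^KH,\qquad\|V^K-V^{K-1}\|_\infty\le\gamma^{K-1}H. \tag{6}$$

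**Lemma 1.** *For $\pi=\pi_m^K$, we have $V^K-V^\pi\le D_K$.*

*Proof.* Let $d=\max_s(V^K-V^\pi)(s)$ be attained at $s$, and assume $d>0$. Some skill is enabled at $s$, since otherwise $V^K(s)=r(s)\le V^\pi(s)$. Hence $a=\pi(s)$ is blocked with some probability $\ell\le\epsilon$. Put $x=\max(V^{K-1}-V^\pi)$. Since $x\le H$,

$$d=\gamma\big[(P-P_B)V^{K-1}+P_B(V^{K-1}-V^\pi)\big](s,a)\le\gamma[\ell H+(1-\ell)x]\le\gamma[\epsilon H+qx].$$

By (6), $x\le d+\gamma^{K-1}H$. Rearranging gives $d\le D_K$. ∎

**Lemma 2.** $V^\star\le q\widehat V+\epsilon(r+\gamma H)$.

*Proof.* Call the right side $U$. Then $0\le U\le q\widehat V+\epsilon H\le H$. For an enabled skill,

$$r+\gamma P_BU\le r+\gamma PU\le q(r+\gamma P\widehat V)+\epsilon(r+\gamma H)\le U.$$

For a disabled skill, $r+\gamma P_BU\le r+\gamma\epsilon H\le U$, because $\widehat V\ge r$. The first comparison principle applies. ∎

*Proof of Theorem 1.* Let $\pi=\pi_m^K$. Lemmas 1 and 2, Eq. (6) and $V^\pi\ge r$ give

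$$V^\star-V^\pi\le q(\widehat V-V^\pi)+\gamma\epsilon H\le qD_K+(q\gamma^K+\gamma\epsilon)H=(q+1-\gamma q)D_K.$$

The loss is also at most $\gamma H$, which proves (2).

For tightness, fix $u\in[0,1]$ with $\gamma uH<D_K$. Take states $c_0,\dots,c_K$ with $r(c_0)=0$ and $r(c_i)=u$ for $i\ge1$. Add a set $G$ of absorbing states with reward $1$, where $\epsilon/|G|<q$. For $1\le i<K$, both skills move $c_i$ to $c_{i+1}$, and $c_K$ is absorbing. At $c_0$, the skill *go* moves to $c_1$. The skill *stay* remains at $c_0$ with probability $q$ and otherwise moves uniformly into $G$.

Block exactly the transitions from $c_0$ to $G$, so that $m\equiv1$. Let $Q^0$ be $0$ at $c_K$ and $H$ elsewhere. Then $V^{K-1}=H$ on $G$, and

$$V^{K-1}(c_1)=uH(1-\gamma^{K-1}),\qquad V^{K-1}(c_0)\ge H\big[u(\gamma-\gamma^{K-1})+\gamma^{K-1}\big].$$

The inequality follows by choosing *go* if $K\ge2$, and from $V^0(c_0)=H$ if $K=1$. Therefore

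$$\frac{Q^K(c_0,\text{stay})-Q^K(c_0,\text{go})}{\gamma H}\ge\epsilon+q\gamma^{K-1}-u(1-\gamma q)+u\epsilon\gamma^{K-1}>0.$$

The greedy policy stays and earns $0$ in the target, whereas *go* earns $\gamma uH$. Let $\gamma uH$ approach $\min\{D_K,\gamma H\}$. ∎

### A.3 Mask Refinement

**Lemma 3.** *Throughout Algorithm 1, $V$ is nondecreasing and $0\le V\le V^\pi$.*

*Proof.* Monotonicity and nonnegativity follow from the update rule. We have $\mu PZ\le P_BZ$ and $m(s,a)=b(s,s_d)$. Moreover, $-(Z-V)_+(s')\le b(s,s')(V-Z)(s')$ for either value of $b(s,s')$. Thus

$$\mathcal RV\le r+\gamma[P_BZ+P_B(V-Z)]=r+\gamma P_BV. \tag{7}$$

We claim that $V(s)\le r(s)+\gamma P_BV(s,\pi(s))$ always holds. This is true initially. If an update produces $(V',\pi')$, then

$$V'(s)\le r(s)+\gamma P_BV(s,\pi'(s)),$$

by (7) at changed states and by induction at unchanged states. Since $V\le V'$, the claim is preserved. The second comparison principle finishes the proof. ∎

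**Lemma 4.** *At the end of round $j$, $\|V^\star-V\|_\infty\le w_j$.*

*Proof.* Let $e$ and $e'$ be this norm before and after one update. By Lemma 3, $0\le V\le V^\star$. Let $a$ be optimal at $s$ in the target. Subtract (3) from $V^\star(s)=r(s)+\gamma P_BV^\star(s,a)$ and use $\mu PZ\ge P_BZ-\delta H$. This gives

$$V^\star(s)-\mathcal RV(s,a)\le\gamma\Big[\delta H+p_d\,e+\sum_{s'\ne s_d}p(s'|s,a)\,g(s')\Big], \tag{8}$$

where

$$g(s')=b(s,s')(V^\star-Z)(s')+(Z-V)_+(s').$$

The updated value at $s$ is at least $\mathcal RV(s,a)$, so (8) bounds its error.

In round $0$, we have $Z=0$, so the term $\delta H$ is absent and $g\le H$. Since $p_d\ge q$ and $e\le H$, we get $e'\le\gamma(qe+\epsilon H)$. By (5), this reads $e'-\kappa H\le\gamma q(e-\kappa H)$. After $K$ updates, $e\le w_0$.

In round $j\ge1$, put $\tau=w_{j-1}/2$. By induction, $e\le2\tau$ at the start of the round. The choice of $Z$ then gives $V^\star-Z\le\tau$ and $Z-V\le\tau$, and both inequalities persist during the round. At a blocked successor, $g=(Z-V)_+\le\tau$. At an open successor,

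$$g=\max\{V^\star-Z,\ V^\star-V\}\le\max\{\tau,e\}.$$

Hence (8) and $p_d\ge q$ give

$$e'\le\gamma\big[qe+\epsilon\max\{\tau,e\}+\delta H\big].$$

If $e\le\kappa\tau+x$ with $x\ge0$, then $\max\{\tau,e\}\le\tau+x$. By (5),

$$e'\le\kappa\tau+\gamma(x+\delta H).$$

Starting from $x=(2-\kappa)\tau$, after $K$ updates we obtain

$$e\le\kappa\tau+\gamma^K(2-\kappa)\tau+\delta H^2=w_j.\qquad∎$$

*Proof of Theorem 2.* Lemmas 3 and 4 give $\mathcal E(\pi)\le w_J$. Since $\rho<1$, we have $w_J\le\rho^Jw_0+J\delta H^2$. ∎

### A.4 The Lower Bound

Let $n$ be a multiple of $A$, and partition $n$ coordinates into equal blocks $Y_1,\dots,Y_A$. Fix $\theta>0$. Two binary vectors are *close* if they differ in at most $\theta n/A$ coordinates, and hence in at most a $\theta$ fraction of each block. For $I\subseteq[A]$, let $\sigma^I$ equal $\sigma$ on the blocks indexed by $I$ and $1-\sigma$ on the others.

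Call $\sigma\in\{0,1\}^n$ *ambiguous* for a family of subsets of $\{0,1\}^n$ if both of the following hold:

- its average on every block is within $\theta$ of $1/2$;
- for every $I$, each set in the family contains a vector close to $\sigma^I$.

**Lemma 5.** *Fix $A$, $\theta$ and $C\ge0$. For all sufficiently large $n$, every family of at most $n$ sets, each of size at least $2^{n-C}$, has an ambiguous vector.*

*Proof.* Let $f$ be the Hamming distance to one of the sets. Bounded differences gives

$$2^{-C}\le\Pr(f=0)\le e^{-2(\mathbb Ef)^2/n}.$$

Thus $\mathbb Ef\le\sqrt{Cn}\le\theta n/(2A)$ for large $n$. A second application gives $\Pr(f>\theta n/A)\le e^{-\theta^2n/(2A^2)}$.

If $\sigma$ is uniform, so is each $\sigma^I$. Applying bounded differences to the block sums as well, we see that $\sigma$ fails to be ambiguous with probability at most

$$n2^Ae^{-\theta^2n/(2A^2)}+2Ae^{-2\theta^2n/A}.$$

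This is less than $1$ for large $n$. ∎

*Proof of Theorem 3.* Set $\theta=\eta/(4(J+1)H)$. Choose $n$ as in Lemma 5 with $C=JLA$, large enough that $A\epsilon/n<q$. Write $h_j=\kappa H(\kappa/2)^{j-1}$ for $j\ge1$.

**The instance.** The MDP consists of $N$ disjoint copies of the following component. It has layers $X_0,\dots,X_J$ of $n$ states each, all divided into blocks as above, and a root forming the layer $X_{J+1}$. States in $X_0$ are absorbing with reward $1$. Every other state has reward $0$ and stays in place with probability $q$ under every skill. With the remaining probability $\epsilon$:

- a state of $X_j$, for $1\le j\le J$, moves uniformly into $X_{j-1}$;
- the root, under skill $a$, moves uniformly into block $Y_a$ of $X_J$.

For $s\in X_j$ with $j\ge1$, let the *row* $b_s$ be the restriction of $b(s,\cdot)$ to $X_{j-1}$. All rows are independent and uniform on $\{0,1\}^n$, and all other entries of $B$ equal $1$. Then $p_{\min}=q$ and $m\equiv1$.

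Below the root, the target value $v$ does not depend on the policy:

$$v=H\ \text{ on }X_0,\qquad v(s)=\kappa\operatorname{avg}_{X_{j-1}}(b_sv)\ \text{ for }s\in X_j,\ 1\le j\le J. \tag{9}$$

Always using skill $a$ at the root has value $v_a=\kappa\operatorname{avg}_{Y_a}(b_{\rm root}v)$. By conditioning on the time of departure, an arbitrary policy has value $\sum_a\lambda_av_a$ at the root, where

$$\lambda_a=(1-\gamma q)\sum_{t\ge0}(\gamma q)^t\Pr(a_t=a\mid s_0=\dots=s_t=\text{root}).$$

The probability vector $\lambda$ is determined by the policy and does not otherwise depend on $B$.

**The invariant.** Fix the planner's random bits. Let the *history* after round $j$ consist of all answers so far, together with the rows of $X_1,\dots,X_j$ in every copy. It determines the planner's next choices and the values $v$ on these layers.

Each answer constrains a single row. By induction, the matrices consistent with a history therefore form a product $\prod_s\mathcal F_s$. Conditionally on the history, the rows are independent and uniform on their sets $\mathcal F_s$.

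Every copy is *live* before round $1$. A copy is live after round $j\ge1$ if:

1. $|\mathcal F_s|\ge2^{n-jLA}$ for all $s\in X_{j+1}\cup\dots\cup X_{J+1}$; and
2. some $\sigma_j\in\{0,1\}^{X_j}$ is ambiguous for $\{\mathcal F_s:s\in X_{j+1}\}$ and satisfies $|v-h_j\sigma_j|\le2(j-1)\theta H$ on $X_j$.

In such a copy, every vector $x$ close to $\sigma_j^I$ satisfies, on each block $Y_a$ of $X_j$,

$$\big|\kappa\operatorname{avg}_{Y_a}(xv)-h_{j+1}\mathbf 1\{a\in I\}\big|\le2j\theta H. \tag{10}$$

Indeed, replacing $x$ by $\sigma_j^I$ costs at most $\theta H$. Replacing $v$ by $h_j\sigma_j$ costs at most $2(j-1)\theta H$. On $Y_a$, the product $\sigma_j^I\sigma_j$ is $\sigma_j$ if $a\in I$ and zero otherwise. Replacing the average of $\sigma_j$ by $1/2$ costs at most $\theta H$ more, and $\kappa h_j/2=h_{j+1}$.

**One round.** Condition on the history before round $j$, which fixes that round's functions $f_s$. We construct, for any live copy, an assignment of its rows that is consistent with this history and keeps the copy live.

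For each state above $X_j$, choose a row in $\mathcal F_s$ giving the most frequent value of $f_s$ on $\mathcal F_s$. The set then shrinks by a factor of at most $2^{LA}$, so condition 1 holds. Lemma 5 supplies a vector $\sigma_j$ that is ambiguous for the new sets of layer $X_{j+1}$. Now choose the row of each $s\in X_j$:

- If $j=1$, take the constant row with value $\sigma_1(s)$. By (9), $v(s)=h_1\sigma_1(s)$.
- If $j\ge2$, take a row in $\mathcal F_s$ close to $\sigma_{j-1}^{[A]}$ when $\sigma_j(s)=1$, and close to $\sigma_{j-1}^{\varnothing}$ otherwise. Such rows exist because $\sigma_{j-1}$ is ambiguous. Averaging (10) at level $j-1$ over the blocks gives $|v(s)-h_j\sigma_j(s)|\le2(j-1)\theta H$.

This proves condition 2.

A copy contains at most $M=(J+1)n^2$ random bits, so the assignment just constructed has conditional probability at least $2^{-M}$. Given the history, whether a copy stays live depends only on its own rows. Live copies therefore survive the round independently, each with probability at least $2^{-M}$.

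**The output.** Condition on the history after round $J$, which fixes the policy. In a live copy, choose $a$ with $\lambda_a\le1/A$. For a deterministic stationary policy, choose $a$ with $\lambda_a=0$.

If $J\ge1$, some consistent root row is close to $\sigma_J^{\{a\}}$. For that row, (10) gives

$$v_a-v_{a'}\ge h_{J+1}-4J\theta H\ge h_{J+1}-\eta\qquad\text{for all }a'\ne a.$$

If $J=0$, the indicator of $Y_a$ is a root row with the same property. The loss at the root is then at least

$$\sum_{a'\ne a}\lambda_{a'}(v_a-v_{a'})\ge(1-\lambda_a)h_{J+1}-\eta.$$

The chosen row again occurs with conditional probability at least $2^{-M}$, independently across live copies.

Consequently, the number of copies with the claimed loss stochastically dominates a binomial variable with parameters $N$ and $2^{-M(J+1)}$. For $N\ge2^{M(J+1)}\ln(1/\eta)$, it is positive with probability at least $1-\eta$. The instance does not depend on the planner or its random bits, so averaging over those bits completes the proof. ∎

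*Proof of Corollary 1.* For the first statement, let $K,L\to\infty$ in Theorem 2, and let $\eta\to0$ and $A\to\infty$ in Theorem 3. If $q=1$, then $\kappa=0$ and no lower bound is needed.

For the second upper bound, omit round $0$ of Algorithm 1 and set $w_0=H$. The first anchor is the constant $H/2$, whose mask is the success probability $P_B\mathbf 1$ and does not involve $r$. Lemma 3 and the inductive step of Lemma 4 apply unchanged, giving loss at most $H\rho^J+J\delta H^2$. Again let $K,L\to\infty$.

For the second lower bound, delete $X_0$ from the construction and make the states of $X_1$ absorbing, with independent uniform rewards in $\{0,1\}$. Let these reward bits take the place of the rows of $X_1$. The first round's functions do not depend on them, and they enter the history after that round. In the step $j=1$, choose $r(s)=\sigma_1(s)$, so that $v=H\sigma_1$ on $X_1$. Every other step holds with $h_j=H(\kappa/2)^{j-1}$. The same limits give the lower bound $h_{J+1}=H(\kappa/2)^J$. ∎
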